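\documentclass[a4paper]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\Sub}{\mathcal S}

\title{A Short Convergence Proof for Relaxed Staircase Iterations\\ in M/G/1-Type Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Gemignani and Meini for the staircase fixed point iteration and its relaxed variant, which compute the minimal nonnegative solution $G$ of an M/G/1-type matrix equation. From the zero matrix, the iterates increase to $G$ if the relaxation parameters lie in $[0,1]$, or if $G$ is stochastic and the parameters are eligible in the sense of those authors. If $G$ is stochastic and the parameters lie in $[0,1]$, any substochastic starting matrix gives at most twice the error of the zero start. Both convergence claims follow from one comparison inequality. For negative drift and constant or convergent parameters, one exact identity then bounds the convergence rate in all these cases, without the nonnegativity condition imposed in the original estimate.
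\end{abstract}

\section{Introduction}\label{SEC1}
A Markov chain of M/G/1 type has a transition matrix with the block structure
\[
\left[\begin{array}{cccc}
B_0 & B_1& B_2 & \ldots \\
A_{-1} & A_0 & A_1 & \ldots \\
& A_{-1} & A_0 & \ddots \\
& & \ddots & \ddots
\end{array}\right],
\]
where the blocks are nonnegative $n\times n$ matrices. The main task in its numerical analysis is to find the minimal nonnegative solution $G$ of
\begin{equation}\label{maineq}
X=A_{-1}+A_0X+A_1X^2+A_2X^3+\cdots .
\end{equation}
Fixed point methods for this task are studied in \cite{BLM,BLMfamily,Guo,Meini}. Starting from a staircase splitting, Gemignani and Meini \cite{GM} proposed the scheme
\begin{equation}\label{scheme}
\left\{\begin{array}{l}
(I-A_0)Y_k=A_{-1}+\sum_{i=1}^\infty A_iX_k^{i+1},\\[2pt]
X_{k+1}=Y_k+\omega_{k+1}(I-A_0)^{-1}A_1(Y_k^2-X_k^2),
\end{array}\right.\quad k\ge0 .
\end{equation}
The choice $\omega_k=0$ is the traditional iteration, and $\omega_k=1$ is the staircase iteration. Values $\omega_k>1$ are admitted under a condition called eligibility, recalled in Definition~\ref{elig}.

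The convergence theorem for \eqref{scheme} is stated in \cite{GM} in four parts.
\begin{enumerate}
\item If $X_0=0$ and $\omega_k=1$, then $X_k$ increases to $G$ \cite[Proposition 1]{GM}.
\item If the drift is negative, $X_0$ is stochastic and $\omega_k=1$, then $X_k\to G$ \cite[Proposition 2]{GM}.
\item If the drift is negative, $X_0=0$ and $\{\omega_k\}$ is eligible, then $X_k$ increases to $G$ \cite[Proposition 4]{GM}.
\item If moreover $\omega_k=\omega$ is constant and a nonnegativity condition [C1] holds, then the asymptotic rate is at most the spectral radius of an explicit $n\times n$ matrix $P(\omega)$ \cite[Proposition 6]{GM}.
\end{enumerate}
There, each of the first three parts has its own induction and its own limit argument, by continuity or by compactness. The rate is obtained by expanding the error matrices. Stochastic starting matrices need a second rate analysis, based on Kronecker products, a Schur form and Wielandt's theorem.

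We prove all four parts, and the rate bound for stochastic starting matrices with $0\le\omega\le1$, from two observations. First, a matrix whose row sums do not exceed those of $G$ is close to $G$ as soon as it dominates a good lower approximation of $G$. This replaces the three limit arguments and the second rate analysis. Second, when $G$ is stochastic the row sums of the error obey an exact linear recurrence. This replaces the error expansion and makes [C1] unnecessary in part 4.

Several ingredients come from earlier work. Our induction for monotonicity is a condensed form of the ones in \cite{GM}. Comparison with the sequence started at zero is classical; it is combined with compactness in \cite[Theorem 13]{BLMfamily} and in \cite{GM}. Recurrences for the row sums of the error are the standard tool for the classical iterations \cite{Meini}, \cite[Chapter 6]{BLM}. What we add is the reduction of the whole theorem to the two observations above. No result of \cite{GM} is used.

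Section~\ref{SEC2} fixes the assumptions and the notation. Section~\ref{SEC3} proves parts 1--3, and Section~\ref{SEC4} proves part 4 and discusses the dependence of the rate on $\omega$. Section~\ref{SEC5} concludes.

\section{Preliminaries and assumptions}\label{SEC2}
Inequalities between matrices are entrywise, $\B e$ is the vector of ones, and $\Sub=\{X\ge0\colon X\B e\le\B e\}$ is the set of substochastic $n\times n$ matrices. Recall that $\|X\|_\infty=\|X\B e\|_\infty$ when $X\ge0$.

As in \cite{GM}, the matrix $A=\sum_{i\ge-1}A_i$ is irreducible and stochastic. We exclude the case $A_0=A$, in which \eqref{scheme} is undefined. Then $(I-A_0)^{-1}\ge0$, and \eqref{maineq} has a minimal nonnegative solution $G$, which belongs to $\Sub$ \cite[Chapter 4]{BLM}. Let $\B v$ be the stationary probability vector of $A$. The negative drift condition, which is assumed only where stated, reads:
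\begin{enumerate}
\item[A1.] The series $\sum_{i\ge-1}iA_i$ converges and $\eta=\B v^T\sum_{i\ge-1}iA_i\B e<0$.
\end{enumerate}
It implies $G\B e=\B e$ \cite[Chapter 4]{BLM}.

Put $C_i=(I-A_0)^{-1}A_i\ge0$ for $i\ne0$, so that $\sum_{i\ne0}C_i\B e=\B e$, and define
\[
F(X)=C_{-1}+\sum_{i\ge1}C_iX^{i+1},\qquad X\in\Sub .
\]
The map $F$ is continuous, sends $\Sub$ into $\Sub$ and preserves order. Its fixed points are the solutions of \eqref{maineq} in $\Sub$. Hence the traditional iterates
\[
T_0=0,\qquad T_{k+1}=F(T_k)
\]
increase and stay below $G$. Their limit solves \eqref{maineq}, so it is $G$.

In this notation, \eqref{scheme} says that $Y_k=F(X_k)$ and $X_{k+1}=\Phi_{\omega_{k+1}}(X_k)$, where
\begin{equation}\label{phi}
\Phi_\omega(X)=C_{-1}+C_1\bigl((1-\omega)X^2+\omega F(X)^2\bigr)+\sum_{i\ge2}C_iX^{i+1}.
\end{equation}
For $0\le\omega\le1$ all coefficients in \eqref{phi} are nonnegative. Thus, for these $\omega$, the map $\Phi_\omega$ also sends $\Sub$ into $\Sub$, preserves order and fixes $G$. Larger parameters are governed by the following notion.

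\begin{definition}[{\cite[Definition 3]{GM}}]\label{elig}
A sequence $\{\omega_k\}_{k\ge1}$ of nonnegative numbers is \emph{eligible} for \eqref{scheme} if, for every $k\ge0$,
\begin{gather}
\omega_{k+1}A_1(Y_k^2-X_k^2)\le A_1(X_{k+1}^2-X_k^2)+\sum_{i\ge2}A_i(Y_k^{i+1}-X_k^{i+1}),\label{e1}\\
X_{k+1}\B e\le\B e.\label{e2}
\end{gather}
\end{definition}

\section{Convergence of the relaxed iteration}\label{SEC3}
Both results of this section rest on the following form of the triangle inequality.

\begin{lemma}\label{lem}
If $Z\le X$, $Z\le G$ and $X\B e\le G\B e$, then $\|G-X\|_\infty\le2\|G-Z\|_\infty$.
\end{lemma}
\begin{proof}
The matrices $X-Z$ and $G-Z$ are nonnegative, and $(X-Z)\B e\le(G-Z)\B e$. Hence $\|X-Z\|_\infty\le\|G-Z\|_\infty$. Now write $G-X=(G-Z)-(X-Z)$.
\end{proof}

Taking $Z=T_k$ gives parts 1 and 3 together.

\begin{proposition}\label{zero}
Let $X_0=0$, and assume that
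\begin{enumerate}
\item[(a)] $0\le\omega_k\le1$ for all $k$, or
\item[(b)] $G\B e=\B e$ and $\{\omega_k\}$ is eligible.
\end{enumerate}
Then $T_k\le X_k\le Y_k\le X_{k+1}\le G$ for all $k\ge0$, and $X_k\to G$.
\end{proposition}
\begin{proof}
Suppose that $X_k\in\Sub$ and $X_k\le Y_k$, as is true for $k=0$. The correction term in \eqref{scheme} is then nonnegative, so $Y_k\le X_{k+1}$. Also $X_{k+1}\in\Sub$, by \eqref{phi} or \eqref{e2}. Moreover,
\[
X_{k+1}\le C_{-1}+C_1X_{k+1}^2+\sum_{i\ge2}C_iY_k^{i+1}\le F(X_{k+1})=Y_{k+1}.
\]
In case (a) the first inequality is read off \eqref{phi}. In case (b) it is \eqref{e1}, multiplied by $(I-A_0)^{-1}$ and added to $Y_k=F(X_k)$. This closes the induction.

Since $X_{k+1}\ge F(X_k)$ for all $k$, we have $X_k\ge T_k$. We also have $X_k\B e\le G\B e$: in case (a) because each $\Phi_{\omega_k}$ preserves the inequality $X\le G$, and in case (b) by \eqref{e2}. Lemma~\ref{lem} gives $\|G-X_k\|_\infty\le2\|G-T_k\|_\infty\to0$. Being increasing, the sequence lies below its limit $G$.
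\end{proof}

Taking $Z=X_k$ gives part 2, with an error bound at every step.

\begin{proposition}\label{any}
Let $G\B e=\B e$ and $0\le\omega_k\le1$ for all $k$. Let $\{X_k\}$ and $\{\widetilde X_k\}$ be generated by \eqref{scheme}, with these parameters, from $X_0=0$ and from any $\widetilde X_0\in\Sub$. Then
\[
\|G-\widetilde X_k\|_\infty\le2\|G-X_k\|_\infty\to0 .
\]
\end{proposition}
\begin{proof}
Each $\Phi_{\omega_k}$ preserves $\Sub$ and order, so $X_k\le\widetilde X_k$ and $\widetilde X_k\B e\le\B e=G\B e$. Apply Proposition~\ref{zero} and Lemma~\ref{lem}.
\end{proof}

\begin{remark}\label{counter}
It is remarked without proof in \cite[Section 6.2.2]{GM} that, under [A1], convergence from a stochastic matrix extends to any parameters $\omega_k\ge0$ that keep the iterates nonnegative. This extension is false. Take $n=2$, $A_{-1}=\frac13\B e\B e^T$, $A_1=\frac13I$, all other $A_i=0$, and $\omega_k=\frac92$. Then $\eta=-\frac13$ and $G=\frac12\B e\B e^T$, while
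\[
X_0=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
Y_0=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad
X_1=Y_0+\frac32\cdot\frac49\begin{bmatrix}-1&1\\1&-1\end{bmatrix}=X_0 .
\]
So the iterates are stochastic and never approach $G$. Parts 1--4 are not affected.
\end{remark}

\section{Estimate of the convergence rate}\label{SEC4}
In this section [A1] is in force. The series
\[
K(X)=\sum_{i\ge1}C_i(I+X+\cdots+X^i)
\]
then converges uniformly on $\Sub$, so its sum is continuous there. Set
\[
K_*=K(G),\qquad Q=C_1(I+G),\qquad P(\omega)=K_*-\omega Q(I-K_*).
\]
This is the matrix $P(\omega)$ of \cite{GM}, whose matrix $W$ equals $(I-A_0)K_*$. We write $\rho_\omega$ for the spectral radius of $P(\omega)$.

\subsection{Asymptotic convergence rate}
We measure the rate by $\sigma=\limsup_k\|G-X_k\|_\infty^{1/k}$. When $X_k\le G$ we have $\|G-X_k\|_\infty=\|(G-X_k)\B e\|_\infty$, so $\sigma$ is the quantity estimated in part 4.

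\begin{proposition}\label{rate}
Assume [A1] and $\omega_k\to\omega<\infty$. Suppose that either $X_0=0$ and $\{\omega_k\}$ is eligible, or $X_0\in\Sub$ and $0\le\omega_k\le1$ for all $k$. Then $\sigma\le\rho_\omega$.
\end{proposition}
\begin{proof}
By Proposition~\ref{any} we may assume $X_0=0$, so that Proposition~\ref{zero} applies. Put $\B\epsilon_k=\B e-X_k\B e=(G-X_k)\B e$ and $\B\delta_k=\B e-Y_k\B e$. The geometric sum $I-X^{i+1}=(I+X+\cdots+X^i)(I-X)$ and the identity $\sum_{i\ne0}C_i\B e=\B e$ give
\[
\B\delta_k=K(X_k)\B\epsilon_k,\qquad
(Y_k^2-X_k^2)\B e=(I+X_k)\B\epsilon_k-(I+Y_k)\B\delta_k .
\]
Applying the second line of \eqref{scheme} to $\B e$, we obtain the exact recurrence
\begin{equation}\label{exact}
\B\epsilon_{k+1}=P_k\B\epsilon_k,\qquad
P_k=K(X_k)-\omega_{k+1}C_1\bigl(I+X_k-(I+Y_k)K(X_k)\bigr).
\end{equation}
Since $X_k,Y_k\to G$, we have $P_k\to P(\omega)$. Given $r>\rho_\omega$, choose an induced norm with $\|P(\omega)\|<r$. Then $\|P_k\|<r$ for large $k$, and so $\|\B\epsilon_k\|=O(r^k)$.
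\end{proof}

\begin{remark}
The argument in \cite[Section 6.2.1]{GM} goes through the one-step bound $\B\epsilon_{k+1}\le P(\omega)\B\epsilon_k$, and needs $P(\omega)\ge0$ in order to iterate it. That bound is derived by replacing $X_k$ with $G$ in the term $-\omega A_1(I+X_k)\B\epsilon_k$. The replacement lowers the term, so it requires a further justification. We neither use nor claim the one-step bound, and no question of sign arises in \eqref{exact}.

For stochastic $X_0$, the rate is bounded in \cite[Section 6.2.2]{GM} by the spectral radius of the derivative $H_\omega$ of $\Phi_\omega$ at $G$. For $0\le\omega\le1$, Proposition~\ref{rate} contains this bound as well. Indeed $H_\omega(E)\B e=P(\omega)E\B e$ for every matrix $E$, so each eigenvalue of $P(\omega)$ is an eigenvalue of $H_\omega$.
\end{remark}

\subsection{Dependence on the relaxation parameter}
The proof of parts 1--4 is now complete. We finally recover the accompanying estimates of $\rho_\omega$ in \cite[Section 6.2.1 and Proposition 7]{GM}. These assume:
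\begin{enumerate}
\item[C1.] $0\le\omega\le\hat\omega$, where $\hat\omega\ge1$ and $\hat\omega A_1(I+G)(I-K_*)\le(I-A_0)K_*$.
\end{enumerate}
This condition implies $P(\hat\omega)\ge0$. As $P(0)\ge0$ and $P(\cdot)$ is affine, it also implies $P(\omega)\ge0$.

We use two classical facts, both of which are also used in \cite{GM}. Under [A1], the nonnegative matrix $V=\sum_{i\ge0}A_i(I+G+\cdots+G^i)$ has spectral radius less than $1$ \cite[Theorem 4.14]{BLM}. For $M\ge0$ and $\B x>0$, the spectral radius of $M$ lies between the least and the greatest of the ratios $(M\B x)_i/x_i$; these are the Collatz--Wielandt bounds \cite[Chapter 8]{Mey}. The second half of the next proof is the argument of \cite{GM}.

\begin{proposition}\label{dep}
Assume [A1], $\omega\ge0$ and $P(\omega)\ge0$. Then $\rho_\omega<1$. If in addition $K_*\B z=\rho_0\B z$ for some $\B z>0$, then
\[
\rho_0-\omega(1-\rho_0)\sigma_{\max}\le\rho_\omega\le\rho_0-\omega(1-\rho_0)\sigma_{\min},
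\]
where $\sigma_{\min}$ and $\sigma_{\max}$ are the least and the greatest of the ratios $(Q\B z)_i/z_i$. Both belong to $[0,\rho_0]$.
\end{proposition}
\begin{proof}
Let $\B x=(I-V)^{-1}\B e>0$. Since $I-V=(I-A_0)(I-K_*)$,
\[
(I-P(\omega))\B x=(I+\omega Q)(I-K_*)\B x=(I+\omega Q)(I-A_0)^{-1}\B e>0 .
\]
Hence $\rho_\omega<1$, and in particular $\rho_0<1$. For the second claim, apply the Collatz--Wielandt bounds to $P(\omega)\B z=\rho_0\B z-\omega(1-\rho_0)Q\B z$. Finally, $0\le Q\le K_*$ gives $0\le Q\B z\le\rho_0\B z$.
\end{proof}

\section{Conclusion and Future Work}\label{SEC5}
The convergence theorem for \eqref{scheme} follows from a short induction, Lemma~\ref{lem} and the identity \eqref{exact}. In this proof the implicit condition \eqref{e1} serves only to keep the corrections nonnegative. Indeed, if $G$ is stochastic, every sequence in $\Sub$ with $X_{k+1}\ge F(X_k)$ dominates $\{T_k\}$, and so converges to $G$ by Lemma~\ref{lem}. For stochastic $G$ and $X_0\in\Sub$, one may therefore set the negative entries of the correction to zero and enforce \eqref{e2} alone, without losing convergence. We have not studied the numerical performance of this variant.

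\end{document}
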